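# Query-resistant Neural Network Watermarks in Non-Euclidean Norms via Random Gating

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified watermarks survive every parameter change within a given radius. If the verifier rejects unmarked models, however, that radius cannot exceed the embedding distortion. Secret-key watermarks go much further, but sensitivity attacks exploit their verifiers once these can be queried. This paper shows that a large advantage can survive such queries in norms that are far from Euclidean. We assume that the original parameters have a Gaussian component unknown to the attacker, with standard deviation at least the $l_2$ size of the embedding. For each fixed $p\ne2$, each polynomial query budget and large dimension $d$, we construct a watermark whose removal costs $d^{|1/2-1/p|}/\mathrm{polylog}(d)$ times the embedding distortion in $l_p$-norm. The verifier is memoryless and never sees the original model, and the attacker is computationally unbounded. Key length and running time are polynomial in $d$ and in the query budget. A matching attack shows that the exponent is optimal. For a general norm in Banach–Mazur position, with Gaussian parameters, a polynomial gain is possible if and only if the norm is polynomially far from Euclidean.

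## 1. Introduction

A watermark protects a neural network when removing it takes a much larger change of the parameters than embedding it. We call the ratio of these two distortions the *gain*.

Certified defenses prove that removal needs a change of at least a given size. Bansal et al. (2022) obtained $l_2$ certificates from randomized smoothing (Cohen et al., 2019). For $p>2$, Gaussian smoothing loses a factor $d^{1/2-1/p}$ (Blum et al., 2020; Kumar et al., 2020; Yang et al., 2020). This motivated the mollifier smoothing of Ren et al. (2023), whose $l_p$ radius formula does not contain $d$. Yet no certificate gives a gain above one, because the unmarked original is itself a successful attack.

Secrecy breaks this barrier. Christ et al. (2024) prove an $l_2$ gain of order $\sqrt{d/\log d}$ against an attacker who has Gaussian uncertainty about the original and cannot query the verifier. A public verification service changes the problem. The attacker can locate the decision boundary, estimate its normal, and cross it. Such sensitivity attacks have been studied since Cox & Linnartz (1997), and they apply to nonlinear detectors as well (Comesaña et al., 2006). Can a verifier that answers everybody, and stores neither the protected models nor past queries, keep a large gain?

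We show that the norm decides the answer. Suppose the original parameters have enough Gaussian uncertainty, and the attacker makes $2^\lambda$ adaptive queries. For $p>2$ and large $d$, we obtain gain $\Omega(d^{1/2-1/p}/\lambda^3)$. The factor that Gaussian smoothing loses thus becomes the owner's advantage. In $l_\infty$, the removal radius is independent of $d$ for fixed $\lambda$, while the embedding distortion falls as $1/\sqrt d$. The construction extends to $p<2$, to the spectral and nuclear norms, and to every norm sufficiently far from Euclidean. We know of no earlier scheme of this kind with a growing gain against an arbitrary polynomial query budget.

The method is *random gating*. The verifier runs many independent tests. Each test has a small secret region, its gate, and demands its own secret mark from every model inside that region. The embedder adds the marks of the few gates near the original. These tests then almost never reject anything the attacker submits: a mild change preserves the mark, and a severe change leaves the gate. The attacker does find a decision boundary, but it belongs to the other tests, and all of these are far away.

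For optimality, we give a polynomial-query attack on every scheme with Gaussian originals. It shows that the gain is at most the distortion between the given norm and the Euclidean norm, up to a logarithm.

The results are asymptotic, and we report no experiments. The key length and verification time grow polynomially with the query budget. Appendix A.1 contains the proofs and Appendix A.2 the limitations.

## 2. Background and Problem Statement

### 2.1. Certified Watermarks & Verifier Queries

Let $X=(\mathbb R^d,\|\cdot\|)$ be the parameter space and $(X^*,\|\cdot\|_*)$ its dual. An unmarked parameter vector is called a *host*.

**Definition 1.** *[Blind Scheme] A blind scheme consists of a random key $\kappa$, an embedder $\mathrm{Emb}_\kappa:\mathbb R^d\to\mathbb R^d$ and a verifier $V_\kappa:\mathbb R^d\to\{0,1\}$. The key is independent of all hosts. The scheme has*

- *distortion $D$ if $\|\mathrm{Emb}_\kappa(w)-w\|\le D$ for all $\kappa$ and $w$;*
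- *false-positive rate $\varepsilon$ if $\mathbb P_\kappa(V_\kappa(y)=1)\le\varepsilon$ for every fixed $y$.*

**Theorem 1.** *For any blind scheme and any host $w$, with probability at least $1-\varepsilon$, every valid certified radius at $\mathrm{Emb}_\kappa(w)$ is at most $D$.*

This elementary fact holds because $w$ lies within distance $D$ and is rejected with probability at least $1-\varepsilon$. To get a larger radius, nearby rejected points must be hard to find.

**Definition 2.** *[Robustness] Fix vectors $c_0,\dots,c_Q$ known to the attacker, and draw independent hosts $w_h\sim\mathcal N(c_h,\tau^2I)$. The attacker receives $x=\mathrm{Emb}_\kappa(w_0)$ and the pairs $(w_h,\mathrm{Emb}_\kappa(w_h))$ for $1\le h\le Q$. It makes $Q$ adaptive queries to $V_\kappa$, anywhere in $\mathbb R^d$, and outputs $y$. The scheme is $(R,Q,\varepsilon)$-robust at uncertainty $\tau$ if, for all $c_h$ and all attackers of unbounded running time,*

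$$\mathbb P\big(\|y-x\|\le R\ \text{ and }\ V_\kappa(y)=0\big)\le\varepsilon. \tag{1}$$

Taking $y=x$ shows that marked models are accepted. The extra hosts model reuse of one key for many models. By conditioning, the $c_h$ may also be random, provided that they are independent of the key and of the Gaussian components. Some uncertainty is necessary, since an attacker who knows $w_0$ can output it.

### 2.2. Type and Cotype Theory

Define

$$r_X=\max_{\|z\|\le1}\|z\|_2,\qquad \chi_X=r_X\max_{\|z\|_2\le1}\|z\|. \tag{2}$$

The Banach–Mazur distance $\mathrm{BM}(X)$ to Euclidean space is the minimum of $\chi_X$ over linear changes of coordinates. The norm is in *Banach–Mazur position* if $\chi_X=\mathrm{BM}(X)$. For $l_p$ we have $\chi_X=d^{|1/2-1/p|}$. Throughout, $g_j$ and $g'_j$ are independent standard Gaussians.

**Definition 3.** *[Gaussian Type and Cotype] $T_2(X^*)$ and $C_2(X^*)$ are the least constants such that all finite families $F_j\in X^*$ satisfy*

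$$C_2(X^*)^{-2}\sum_j\|F_j\|_*^2\le\mathbb E\Big\|\sum_jg_jF_j\Big\|_*^2\le T_2(X^*)^2\sum_j\|F_j\|_*^2. \tag{3}$$

**Theorem 2.** *(Kwapień, 1972; see Tomczak-Jaegermann, 1989.) $\mathrm{BM}(X)=\mathrm{BM}(X^*)\le T_2(X^*)\,C_2(X^*)$.*

**Lemma 1.** *(See Boucheron et al., 2013; Vershynin, 2018.)*

- *[Concentration] If $\Psi$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathrm{Var}\,\Psi\le L^2$ and $\mathbb P(\Psi\le\mathbb E\Psi-t)\le e^{-t^2/2L^2}$ for $t\ge0$.*
- *[Sudakov–Fernique] If continuous centered Gaussian processes $H,H'$ on a compact set satisfy $\mathbb E(H(z)-H(z'))^2\le\mathbb E(H'(z)-H'(z'))^2$ for all $z,z'$, then $\mathbb E\sup H\le\mathbb E\sup H'$.*

Our problem is to determine the largest gain $R/D$ of a robust blind scheme with a small false-positive rate.

## 3. Random Gating for Query-resistant Watermarks

We need gates that are expensive to enter and marks that are cheap to embed. Moreover, any change that destroys an unknown mark must also leave an unknown gate. In $l_\infty$, a gate can watch a few coordinates while a mark is spread over all of them. In $l_1$ the roles are reversed. Type and cotype extend these two cases to every norm.

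Lemma 2 extracts the required functionals from the norm. Lemmas 3 and 4 analyze one gate and one mark. Theorem 3 combines them into a scheme that withstands adaptive queries, and Theorem 4 specializes it to $l_p$ and Schatten norms.

**Definition 4.** *[Witness] A finite family of nonzero $F_j\in X^*$ is a witness of strength $\Delta$ in either of two cases.*

- *Type: $\sum_j\|F_j\|_*^2=1$, $\ \mathbb E\|\sum_jg_jF_j\|_*\ge3\Delta/4$, and $T_2(X^*)\le\Delta$.*
- *Cotype: $\sum_j\|F_j\|_*^2=\Delta^2$ and $\mathbb E\|\sum_jg_jF_j\|_*^2\le1$.*

**Lemma 2.** *(a) If $\mathrm{BM}(X)\ge100$, there is a witness of strength at least*

$$\tfrac12\max\{T_2(X^*),C_2(X^*)\}\ge\tfrac12\sqrt{\mathrm{BM}(X)}.$$

*(b) Let $X$ be $l_p$ on $\mathbb R^n$, or the Schatten $p$-norm on $n\times n$ matrices. There is an explicit witness of strength $n^{1/2-1/p}$ if $p\ge2$, and of strength $\Omega(n^{1/p-1/2}/\sqrt{\log 2n})$ if $p\le2$.*

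Fix a witness and an integer $\lambda\ge5$. Set

$$m=512\lambda,\quad K=11\lambda,\quad M=160\lambda,\quad a=\frac1{24},\quad \eta=\frac{\pi M}{\Delta},\quad D=K\eta,\quad R=\frac a{32m}. \tag{4}$$

Then $R/D=\Delta/(C_0\lambda^3)$ for a universal constant $C_0$. We assume $\Delta\ge C_0\lambda^3$, so that $\eta\le D\le R\le1/20$. Other values of $D$ follow by rescaling.

Write $f_j=F_j/\|F_j\|_*$ and $\sigma_j^2=\|F_j\|_*^2/\sum_{j'}\|F_{j'}\|_*^2$. A *probe* is a random functional $\omega$. In the type case, $\omega=f_j$ with probability $\sigma_j^2$. In the cotype case, $\omega=\sum_jg_jF_j$. In both cases $\mathbb E\|\omega\|_*^2\le1$. We measure the severity of a change $v$ by

$$\rho(v)=\big(\mathbb E\,|e^{\mathrm i\omega(v)}-1|^2\big)^{1/2}. \tag{5}$$

This function is even and subadditive, and $\rho(v)\le\|v\|$. Let $|t|_\circ$ denote the distance from $t$ to $2\pi\mathbb Z$.

**Definition 5.** *[Gate] Draw independent probes $\omega_1,\dots,\omega_m$, replacing by zero any probe of dual norm above 16. Draw independent uniform phases $\beta_l\in[0,2\pi)$. The gate and its enlargement are*

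$$G=\{y:\max_l|\omega_l(y)+\beta_l|_\circ\le a\},\qquad G^+=\{y:\max_l|\omega_l(y)+\beta_l|_\circ\le a(1+1/m)\}.$$

**Lemma 3.** *Let $q=(a/\pi)^m$ and $q^+=(1+1/m)^mq\le eq$. For all fixed $w$ and $y$:*

*(a) $\mathbb P(y\in G)=q$ and $\mathbb P(y\in G^+)=q^+$.*

*(b) If $y\in G$ and $\|y-w\|\le2R$, then $w\in G^+$.*

*(c) If $\rho(y-w)\ge1/4$, then $\mathbb P(y\in G^+\mid w\in G^+)\le e^{-4\lambda}$.*

**Definition 6.** *[Mark] A mark consists of a random score $S:\mathbb R^d\to\mathbb R$ and a displacement $\delta(w)$.*

*Type case. Let*

$$S(y)=\sum_j\sigma_j\big(g_j\cos f_j(y)+g'_j\sin f_j(y)\big).$$

*The displacement $\delta(w)$ maximizes $\langle\nabla S(w),z\rangle$ over $\|z\|\le\eta$. Ties are broken by a fixed measurable rule depending only on $\nabla S(w)$.*

*Cotype case. Draw $\varphi_1,\dots,\varphi_M$ independently, each equal to $\Delta f_j$ with probability $\sigma_j^2$. To each $\varphi_l$ attach a vector $z_l$, depending only on $\varphi_l$, with $\varphi_l(z_l)=1$ and $\|z_l\|=1/\Delta$. Redraw the whole family until*

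$$\pi\sum_{l\ne l'}|\varphi_l(z_{l'})|\le M/3. \tag{6}$$

*With independent uniform phases $\beta'_l$, let*

$$S(y)=\sum_l\cos(\varphi_l(y)+\beta'_l),\qquad \delta(w)=-\sum_l\alpha_lz_l,$$

*where $\alpha_l\in[-\pi,\pi)$ equals $\varphi_l(w)+\beta'_l$ modulo $2\pi$.*

**Lemma 4.** *For all fixed $w$, $y$ and $v$:*

*(a) $\|\delta(w)\|\le\eta$ and $\mathbb P(S(y)\le0)\ge1/2$.*

*(b) The law of the recentered mark $(\delta(w),S(w+\cdot))$ does not depend on $w$.*

*(c) If $\rho(v)\le1/2$, then $\mathbb P\big(S(w+\delta(w)+v)\le0\big)\le2e^{-20\lambda}$.*

**The gated scheme.** The key consists of $N=\lceil2\lambda/q\rceil$ independent *tests*. Test $s$ is a gate $(G_s,G_s^+)$ together with an independent mark $(S_s,\delta_s)$. It is *active* for $w$ if $w\in G_s^+$. Let $A(w)$ be the set of active tests. If $|A(w)|>K$, the embedder returns $w$. Otherwise,

$$\mathrm{Emb}_\kappa(w)=w+\sum_{s\in A(w)}\delta_s(w). \tag{7}$$

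Test $s$ *rejects* $y$ if $y\in G_s$ and $S_s(y)\le0$. The verifier accepts exactly when no test rejects.

In particular, the verifier accepts the rare points that lie in no gate. This is essential: it lets a query leave an active gate without changing the answer.

**Theorem 3.** *Let $\lambda\ge5$ be an integer, and suppose that $X$ has a witness of strength $\Delta\ge C_0\lambda^3$. For every $D>0$, the rescaled gated scheme has distortion $D$ and false-positive rate $2^{-\lambda}$. At every uncertainty $\tau\ge r_XD$, it is $(R,2^\lambda,2^{-\lambda})$-robust with*

$$R=\frac{\Delta}{C_0\lambda^3}\,D. \tag{8}$$

**Theorem 4.** *Let $X$ be $l_p$ on $\mathbb R^n$, or the Schatten $p$-norm on $n\times n$ matrices. There is a universal $C_1$ such that the conclusions of Theorem 3 hold with*

$$\frac RD=\frac{n^{1/2-1/p}}{C_0\lambda^3}\quad(2\le p\le\infty),\qquad \frac RD=\frac{n^{1/p-1/2}}{C_1\lambda^3\sqrt{\log2n}}\quad(1\le p\le2), \tag{9}$$

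*whenever the displayed ratio is at least one. Embedding and verification take $2^{O(\lambda)}\mathrm{poly}(d)$ real operations, and so does key generation in expectation.*

For example, take $l_p$ with $p>2$, $d$ large and $D=\tau d^{1/p-1/2}$. Then $R=\tau/(C_0\lambda^3)$, whatever the dimension, while $D\to0$. By Theorem 1, certified radii at the same distortion tend to zero.

## 4. Optimality of Random Gating

The next theorem bounds the gain of every blind scheme, however complicated its verifier. The attack follows a Brownian bridge toward the marked model, while descending the gradient of the smoothed verifier.

**Theorem 5.** *Consider any blind scheme with distortion $D$ and false-positive rate at most $1/10$, and a host $w\sim\mathcal N(c,\tau^2I)$ with $c$ and $\tau$ known. Let*

$$\Gamma=2d\,\max\{\tau/(r_XD),\ r_XD/\tau\}^2.$$

*There is an attacker that makes $\Gamma^{O(1)}$ queries and, with probability at least $1/2$, outputs a rejected $y$ with $\|y-x\|=O(\chi_XD\log\Gamma)$.*

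**Corollary 1.** *Fix a sufficiently large constant $b$. Consider blind schemes with distortion $D=\tau/r_X$ and false-positive rate $d^{-b}$ that are $(R,d^b,d^{-b})$-robust at uncertainty $\tau$. As $d\to\infty$:*

- *In $l_p$, for fixed $p\ne2$, the best gain is $d^{|1/2-1/p|}$ up to polylogarithmic factors. In $l_2$ it is $O(\log d)$.*
- *In the spectral and nuclear norms on $n\times n$ matrices, the best gain is $\sqrt n$ up to polylogarithmic factors.*
- *For any sequence of norms in Banach–Mazur position, gain $d^{\Omega(1)}$ is achievable if and only if $\mathrm{BM}(X)=d^{\Omega(1)}$.*

The lower bounds follow from Lemma 2 and Theorems 3–4 with $\lambda=\lceil b\log_2d\rceil$. The upper bounds follow from Theorem 5 with $\Gamma=2d$.

## 5. Related Work

**Watermark Removal Attacks.** Cox & Linnartz (1997) and Linnartz & van Dijk (1998) developed the sensitivity attack, and Comesaña et al. (2006) extended it to unknown detectors. Zhang et al. (2024) remove generative watermarks using quality and perturbation oracles, without a norm bound on the change. Theorem 5 uses the relation between drift and entropy from Föllmer (1985) and Lehec (2013). Beigi et al. (2025) solve a related transport problem, starting from a Gaussian sample rather than a marked one.

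**Defense against Watermark Removal Attacks.**

*(1) Empirical Defenses.* Proposed responses to sensitivity attacks include randomized boundaries (Linnartz & van Dijk, 1998), several secret cones with deceptive boundaries (Furon & Bas, 2008), and detectors that recognize attack queries (Barni et al., 2014). Fridrich & Goljan (2000) derive the mark from a robust hash of the content. Our gates also select marks by content. The difference is that our acceptance rule hides the selected regions from the attacker.

*(2) Certified and Provable Defenses.* The certificates of Bansal et al. (2022) and Ren et al. (2023) hold even against an attacker who knows the key. Ours needs a secret key, and in return exceeds the limit of Theorem 1. The Gaussian uncertainty assumption follows Christ et al. (2024), whose weight detector uses the original model and is not queried by the attacker.

Hopper et al. (2007) formalized security with oracle access. They strengthen weak watermarks by embedding an authenticated encryption of the content, which requires a correspondingly large payload. Our scheme embeds only $O(\lambda)$ marks, none of which carries a message. Fairoze et al. (2025) obtain public detection and unforgeability from robust embeddings, and leave adversarial removal open. Lee & Chang (2026a;b) study detector access for watermarks in generated diffusion latents, whereas we mark a given host with small distortion.

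Several ingredients are borrowed. The gates are locality-sensitive filters (Indyk & Motwani, 1998; Becker et al., 2016). The cotype mark is dithered quantization (Chen & Wornell, 2001), and the type mark uses random Fourier features (Rahimi & Recht, 2007). Yang et al. (2020) used cotype to prove limits of randomized smoothing.

## 6. Conclusions

For hosts with Gaussian uncertainty, a memoryless blind verifier can answer any prescribed polynomial number of queries and keep a polynomial gain. In $l_p$ the optimal exponent is $|1/2-1/p|$. Two questions remain. For general norms, our bounds leave a gap between $\sqrt{\mathrm{BM}(X)}$ and $\mathrm{BM}(X)$. We also do not know whether cryptographic assumptions can reduce the verification time to $\mathrm{poly}(d,\lambda)$.

## A. Appendix

### A.1. Proof of Theorems

**Proof of Lemma 2.** (a) By Theorem 2, the larger of the two constants is at least $\sqrt{\mathrm{BM}(X)}\ge10$. A cotype witness of strength at least $C_2(X^*)/2$ exists by definition, after scaling.

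Suppose that $T=T_2(X^*)\ge10$. Choose $F_j$ with $\sum\|F_j\|_*^2=1$ and $\mathbb E\|\sum g_jF_j\|_*^2\ge0.81T^2$. The map $g\mapsto\|\sum g_jF_j\|_*$ is 1-Lipschitz, so its variance is at most one. Its mean is therefore at least $(0.81T^2-1)^{1/2}\ge3T/4$. This is a type witness of strength $T$.

(b) Let $p'$ be the conjugate exponent. Let $\mathbf e_j$ be the coordinate functionals, or the diagonal entries in the matrix case.

For $p\ge2$, the inequalities $\|z\|_2\le\|z\|_*\le n^{1/2-1/p}\|z\|_2$ give $T_2(X^*)\le n^{1/2-1/p}$. Also

$$\mathbb E\|g\|_{p'}\ge n^{-1/p}\,\mathbb E\|g\|_1=\sqrt{2/\pi}\;n^{1-1/p}.$$

Since $\sqrt{2/\pi}>3/4$, the family $F_j=\mathbf e_j/\sqrt n$ is a type witness of the stated strength.

For $p\le2$, we have $\mathbb E\|g\|_{p'}^2\le n^{2/p'}\mathbb E\|g\|_\infty^2\le Cn^{2/p'}\log2n$ with $C$ universal. Take $F_j=\mathbf e_j/(Cn^{2/p'}\log2n)^{1/2}$. ∎

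**Proof of Lemma 3.** Part (a) holds because the phases are independent and uniform. For (b), note that $|\omega_l(y-w)|\le16\cdot2R=a/m$.

For (c), the probability that $w\in G^+$ is the same for every value of the probes. Conditioning on this event therefore does not change their law. Put $u=y-w$. If both points lie in $G^+$, then $|\omega_l(u)|_\circ\le3a=1/8$ for every $l$. An untruncated probe satisfies

$$\frac1{16}\le\rho(u)^2\le\frac1{64}+4\,\mathbb P\big(|\omega(u)|_\circ>1/8\big),$$

so the last probability is at least $3/256$. By Markov's inequality, truncation occurs with probability at most $1/256$. The conditional probability in (c) is thus at most $(1-1/128)^m\le e^{-4\lambda}$. ∎

**Proof of Lemma 4.** The norm bound follows from the definitions, and $S(y)$ has a symmetric law. This proves (a). Translation rotates each pair $(g_j,g'_j)$, or shifts the uniform phases $\beta'_l$. Neither operation changes their law, which proves (b). For (c) we may therefore take $w=0$.

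*Type case.* Write $\gamma_j=g_j+\mathrm ig'_j$, so that

$$S(y)=\sum_j\sigma_j\,\mathrm{Re}\big(\bar\gamma_je^{\mathrm if_j(y)}\big),\qquad \nabla S(0)=\sum_jg'_jF_j.$$

On the ball $\|z\|\le\eta$, define the centered Gaussian process

$$H(z)=\langle\nabla S(0),z\rangle-S(v+z)=\sum_j\sigma_j\,\mathrm{Re}\big(\bar\gamma_j\,h_j(f_j(z))\big),\qquad h_j(t)=\mathrm it-e^{\mathrm i(f_j(v)+t)}.$$

By the choice of $\delta(0)$,

$$S(\delta(0)+v)\ge\Psi:=\eta\|\nabla S(0)\|_*-\sup_zH(z).$$

For $|t|\le\eta$, we have $|h_j(t)|\le1+\eta$ and

$$|h_j'(t)|\le L_j:=|e^{\mathrm if_j(v)}-1|+\eta.$$

The increments of $H$ are thus dominated by those of $z\mapsto\sum_jg_jL_jF_j(z)$. Sudakov–Fernique and $T_2(X^*)\le\Delta$ give

$$\mathbb E\sup H\le\eta\,\mathbb E\Big\|\sum_jg_jL_jF_j\Big\|_*\le\eta\Delta\Big(\sum_j\sigma_j^2L_j^2\Big)^{1/2}\le\eta\Delta\,(\rho(v)+\eta).$$

Consequently,

$$\mathbb E\Psi\ge\eta\Delta\Big(\frac34-\frac12-\frac1{20}\Big)=\frac{\pi M}5.$$

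As a function of $(g,g')$, $\Psi$ has Lipschitz constant at most $1+2\eta\le2$. Hence

$$\mathbb P(\Psi\le0)\le\exp(-\pi^2M^2/200)\le e^{-M/8}=e^{-20\lambda}.$$

*Cotype case.* First consider the draws before conditioning on (6). For every $z$,

$$\mathbb E\varphi_l(z)^2=\sum_jF_j(z)^2=\mathbb E\omega(z)^2\le\|z\|^2.$$

Thus $\mathbb E|\varphi_l(z_{l'})|\le1/\Delta$ for $l\ne l'$. The left side of (6) has mean at most $\pi M^2/\Delta\le M/20$, so (6) holds with probability at least $1/2$.

Put $\nu=\sum_jF_j(v)^2$. Since $\omega(v)\sim\mathcal N(0,\nu)$, we have $\rho(v)^2=2(1-e^{-\nu/2})$. The assumption $\rho(v)\le1/2$ gives $\nu\le2\ln(8/7)$. Therefore $\mathbb E\cos\varphi_l(v)\ge1-\nu/2>5/6$, and Hoeffding's inequality gives

$$\mathbb P\Big(\sum_l\cos\varphi_l(v)\le M/3\Big)\le e^{-M/8}.$$

Conditioning on (6) at most doubles this probability. Finally, under (6),

$$S(\delta(0)+v)=\sum_l\cos\Big(\varphi_l(v)-\sum_{l'\ne l}\alpha_{l'}\varphi_l(z_{l'})\Big)\ge\sum_l\cos\varphi_l(v)-\frac M3.\qquad∎$$

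**Proof of Theorem 3.** We use the units of (4).

*Distortion and false positives.* The displacement has norm at most $K\eta=D$. Each test independently rejects a fixed $y$ with probability at least $q/2$. Hence $y$ is accepted with probability at most $(1-q/2)^N\le e^{-\lambda}$.

*Active tests.* Let $Q=2^\lambda$, $w=w_0$ and $A=A(w)$. From now on, "active" means active for $w$. By Lemma 3(a), $A$ is independent of the hosts, and $|A|$ is binomial with mean $Nq^+\in[2\lambda,6\lambda]$. Therefore

$$\mathbb P(|A|>K)\le2^{-K}\,\mathbb E2^{|A|}\le2^{-11\lambda}e^{6\lambda}\le4^{-\lambda},\qquad \mathbb P(1\le|A|\le K)\ge\tfrac12. \tag{10}$$

*A simulated attack.* Run the attacker with the same coins and the same $x$, but delete the active tests from the key. Use this reduced key both to answer its queries and to mark $w_1,\dots,w_Q$.

Let $\mathcal L$ be the list of its queries, its output, and $w_1,\dots,w_Q$. The list has at most $3Q$ entries. It is a function of $x$ and

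$$U=(A,\ \text{the inactive tests},\ w_1,\dots,w_Q,\ \text{the attacker's coins}).$$

We bound the probabilities of three events.

**Event I:** $|A|\le K$, and some $y\in\mathcal L$ with $\rho(y-w)\ge1/4$ lies in $G_s^+$ for some $s\in A$.

Condition on $w$, $U$ and the active marks. This fixes $x$ and $\mathcal L$, since (7) uses the gates only through $A$. Each active gate still has its original law conditioned on $w\in G_s^+$. By Lemma 3(c),

$$\mathbb P(\mathrm I)\le3QKe^{-4\lambda}\le4^{-\lambda}. \tag{11}$$

**Event II:** $|A|\le K$, and some $y\in\mathcal L$ with $\rho(y-x)\le3/8$ has $S_s(y)\le0$ for some $s\in A$.

Let $\zeta$ be the family of active marks recentered at $w$, and abbreviate $\delta_s=\delta_s(w)$. When $|A|\le K$,

$$S_s(y)=S_s(w+\delta_s+v),\qquad v=y-x+\sum_{s'\in A\setminus\{s\}}\delta_{s'}. \tag{12}$$

Thus Event II is determined by $(x,U,\zeta)$. By Lemma 4(b), conditionally on $(w,U)$ the entries of $\zeta$ are independent with a fixed law. We change the measure twice.

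First, let $\mathbb P_1$ be the law in which the inactive tests are drawn without the conditions $w\notin G_s^+$. The laws of the hosts, $A$, $\zeta$ and the coins are unchanged. Since $q^+\le1/7$,

$$\mathbb P(\mathrm{II})\le(1-q^+)^{-N}\,\mathbb P_1(\mathrm{II})\le e^{7\lambda}\,\mathbb P_1(\mathrm{II}).$$

Under $\mathbb P_1$, the host $w$ is independent of $(U,\zeta)$. The displacement $\delta=x-w$ is a function of $(A,\zeta)$, and $\|\delta\|_2\le r_XD\le\tau$. Given $(U,\zeta)$, we thus have $x\sim\mathcal N(c_0+\delta,\tau^2I)$.

Second, let $\mathbb P_2$ replace this conditional law by $\mathcal N(c_0,\tau^2I)$. The conditional likelihood ratio has second moment $\exp(\|\delta\|_2^2/\tau^2)\le e$. By Cauchy–Schwarz,

$$\mathbb P_1(\mathrm{II})\le\big(e\,\mathbb P_2(\mathrm{II})\big)^{1/2}.$$

Under $\mathbb P_2$, fix $s\in A$ and condition on $x$, $U$ and all entries of $\zeta$ except the $s$-th. That entry keeps its original law. For each $y\in\mathcal L$ with $\rho(y-x)\le3/8$, the vector $v$ in (12) is now fixed, and $\rho(v)\le3/8+D\le1/2$. Lemma 4(c) gives $\mathbb P_2(\mathrm{II})\le6QKe^{-20\lambda}$. Altogether,

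$$\mathbb P(\mathrm{II})\le e^{-3\lambda}\big(66e\lambda2^\lambda\big)^{1/2}\le4^{-\lambda}. \tag{13}$$

**Event III:** $\rho(w_h-w)<1/4$ for some $h\ge1$.

This event depends only on the hosts. Condition on hosts for which it holds, and fix such an $h$. By (10), we have $1\le|A|\le K$ with probability at least $1/2$. The marks are independent of the gates. Hence, given this, the first active mark has $S_s(w_h)\le0$ with probability at least $1/2$. Since $\rho(w_h-x)\le1/4+D\le3/8$, Event II then occurs. Therefore

$$\mathbb P(\mathrm{III})\le4\,\mathbb P(\mathrm{II}). \tag{14}$$

*Conclusion.* By (10), (11), (13) and (14), except with probability $7\cdot4^{-\lambda}\le2^{-\lambda}$, we have $|A|\le K$ and none of the three events occurs. Assume this.

Since Events I and III fail, no other host lies in an active enlarged gate. The real and simulated marked copies of those hosts therefore agree.

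No active test rejects any $y\in\mathcal L$. If $\rho(y-x)\le3/8$, this holds because Event II fails. Otherwise $\rho(y-w)\ge3/8-D\ge1/4$, and it holds because Event I fails. By induction on the queries, the real and simulated attacks coincide.

In particular, no active test rejects the real output $y$. If $\|y-x\|\le R$, then $\|y-w\|\le2R$. By Lemma 3(b), $y$ lies in no inactive gate. Thus no test rejects $y$, and $V_\kappa(y)=1$. ∎

**Proof of Theorem 4.** Apply Theorem 3 to the witnesses of Lemma 2(b). There are $N=2^{O(\lambda)}$ tests, each described by $\mathrm{poly}(d,\lambda)$ numbers. Dual norms and maximizing vectors have closed forms in $l_p$. The same formulas apply in the matrix case, because all functionals used are diagonal. Sampling under (6) takes at most two trials in expectation. ∎

**Proof of Theorem 5.** Normalize $c=0$ and $\tau=1$, and put $B=r_XD$, so that $\|x-w\|_2\le B$. It suffices to find a rejected point within $l_2$ distance $O(B\log\Gamma)$ of $x$.

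Let $\theta=\Gamma^{-C}$ for a large universal $C$, and let $t_k=(1-\theta)^k$. Let $n$ be the first index with $t_n\le1/\Gamma$. Then $t_{n+1}\ge1/(4\Gamma)$ and $n\theta\le\ell:=1+\ln\Gamma$. Put $\mu=15\ell B^2$.

*The attack.* Let $\xi_k,\xi'_k$ be independent standard Gaussian vectors. Starting from $Y_0=Z_0=0$, compute

$$\begin{aligned}
Z_{k+1}&=Z_k+\theta(x-Z_k)+\sqrt{\theta t_{k+1}}\,\xi_k,\\
\hat p_k&=V_\kappa\big(Y_k+\sqrt{t_{k+1}}\,\xi'_k\big)\,\xi'_k/\sqrt{t_{k+1}},\\
Y_{k+1}&=Y_k+Z_{k+1}-Z_k-\theta\mu\,\hat p_k.
\end{aligned}$$

Output $y=Y_n+\sqrt{t_{n+1}}\,\xi_n$. This takes $n=\Gamma^{O(1)}$ queries.

The sequence $Z_k$ is a Brownian bridge from $0$ to $x$, sampled at the times $1-t_k$. Hence

$$\mathbb E\|x-Z_k\|_2^2=t_k^2\,\mathbb E\|x\|_2^2+t_k(1-t_k)d\le2t_k(d+B^2). \tag{15}$$

*The drift is small.* Let $b_k=\mathbb E[x-Z_k\mid\kappa,Z_0,\dots,Z_k]$. Compare the bridge to $x$ with the bridge to $w$. Given $(\kappa,w,x)$, the relative entropy of their first $k$ steps is

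$$\sum_{j<k}\frac{\theta\|x-w\|_2^2}{2t_{j+1}}\le\frac{B^2}{2t_k},$$

because $\theta/t_{j+1}=1/t_{j+1}-1/t_j$. By data processing, the same bound holds for the two laws of $(\kappa,Z_0,\dots,Z_k)$.

The bridge to $w\sim\mathcal N(0,I)$ is a Brownian motion independent of $\kappa$, with increments $\mathcal N(0,\theta t_jI)$. A law with mean $z$ has relative entropy at least $\|z\|_2^2/(2t)$ with respect to $\mathcal N(0,tI)$. The chain rule therefore yields

$$\Sigma_k:=\sum_{j<k}\frac{\theta\,\mathbb E\|b_j\|_2^2}{t_j}\le\frac{B^2}{t_k}.$$

Summation by parts gives

$$\sum_{k<n}\theta\,\mathbb E\|b_k\|_2^2=t_n\Sigma_n+\sum_{k<n}(t_k-t_{k+1})\Sigma_{k+1}\le B^2(1+2n\theta)\le3\ell B^2. \tag{16}$$

*The output is usually rejected.* Define $u_k(z)=\mathbb E_\xi V_\kappa(z+\sqrt{t_{k+1}}\,\xi)$ and $p_k=\nabla u_k(Y_k)$. Differentiating the Gaussian kernel shows that $\hat p_k$ is a conditionally unbiased estimate of $p_k$, and that $\|\nabla^2u_k\|_{\mathrm{op}}\le1/t_{k+1}\le4\Gamma$. Also $\mathbb E\|\hat p_k\|_2^2\le4d\Gamma$.

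Since $t_{k+2}+\theta t_{k+1}=t_{k+1}$, averaging over $\xi_k$ gives

$$\mathbb Eu_{k+1}(Y_{k+1})=\mathbb Eu_k\big(Y_k+\theta(x-Z_k-\mu\hat p_k)\big).$$

The vector $p_k$ is a function of $\kappa,Z_0,\dots,Z_k$ and $\xi'_0,\dots,\xi'_{k-1}$. The vectors $\xi'_j$ are independent of $(\kappa,x,Z)$, so $\mathbb E\langle p_k,x-Z_k\rangle=\mathbb E\langle p_k,b_k\rangle$. Taylor's theorem and (15) now give

$$\begin{aligned}
\mathbb Eu_{k+1}(Y_{k+1})-\mathbb Eu_k(Y_k)&\le\theta\,\mathbb E\langle p_k,b_k-\mu p_k\rangle+\theta^2\Gamma^{O(1)}\\
&\le\frac{\theta}{2\mu}\mathbb E\|b_k\|_2^2-\frac{\theta\mu}2\mathbb E\|p_k\|_2^2+\theta^2\Gamma^{O(1)}.
\end{aligned}$$

The exponent in the error term does not depend on $C$. The false-positive bound gives $\mathbb Eu_0(0)\le1/10$, and $\mathbb Eu_n(Y_n)=\mathbb EV_\kappa(y)$. Sum over $k$, use (16), and take $C$ large enough that the errors total at most $1/10$. Then

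$$\mathbb EV_\kappa(y)+\frac\mu2\sum_{k<n}\theta\,\mathbb E\|p_k\|_2^2\le\frac3{10}. \tag{17}$$

*The output is close.* We have

$$y-x=(Z_n-x)+\sqrt{t_{n+1}}\,\xi_n-\theta\mu\sum_{k<n}p_k-\theta\mu\sum_{k<n}(\hat p_k-p_k).$$

The first two terms have second moment $O(B^2)$, by (15) and $t_n\le B^2/(2d)$. By Cauchy–Schwarz and (17), the third has second moment at most $\mu\ell=15\ell^2B^2$. The fourth is a sum of martingale differences. Its second moment is at most $4d\Gamma\mu^2\ell\theta$, which is at most $B^2$ for large $C$.

Thus $\mathbb E\|y-x\|_2=O(\ell B)$. By Markov's inequality, the distance exceeds five times its mean with probability at most $1/5$. By (17), the output is accepted with probability at most $3/10$. The attack therefore succeeds with probability at least $1/2$. ∎

### A.2. Potential Negative Societal Impacts and Limitations

The constants are far too large for deployment. The verifier's running time is polynomial in the query budget and exceeds that budget, so the scheme runs in polynomial time only when a polynomial budget is fixed in advance. Operation counts assume exact real arithmetic, including elementary functions and sampling.

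The verifier reads the suspect model's parameters. It may be queried freely, but its key must stay secret. The attacker sees marked copies of independent hosts and cannot request marks for models of its choice. Gaussian uncertainty is an assumption, which we have not verified for trained networks.

As in certified watermarking, distance is measured in parameter space. Distillation and function-preserving reparameterizations that move farther than $R$ are not covered. Theorem 5 could in principle assist watermark removal, although its query count is a large polynomial.
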